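# Tight Convergence Rates for Parallel-Sequential Federated Learning at Every Width and Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel-Sequential Federated Learning (PSFL), introduced by Zhou et al., trains $W$ sequences of $S$ distinct clients in parallel and averages their models after each round. Its known guarantee for smooth convex objectives needs a learning rate that shrinks with $S$, and its heterogeneity term does not improve with $W$. We remove both limitations and determine the worst-case error of PSFL up to a universal constant, for every width, length, number of clients and number of rounds. The optimization term improves by a factor $S$, and the leading heterogeneity term by at least $\sqrt W$. The matching lower bound holds for every unbiased sampling strategy and every constant learning rate. The rate contains a term, absent from the rates of Local SGD and random reshuffling, that comes from combining gradient noise with sampling without replacement. Because of this term, a hybrid structure can need polynomially fewer rounds than every purely parallel or purely sequential one.**

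***Index Terms*—Parallel-Sequential Federated Learning, Sampling Without Replacement, Lower Bounds.**

## I. Introduction

Federated Learning (FL) [2] fits a model to data that stay with $N$ clients. In Parallel FL (PFL), the selected clients update copies of one model, and a server averages the copies. In Sequential FL (SFL) [3], a single model travels from client to client. The PSFL framework of Zhou et al. [1] contains both. In each of $R$ rounds, it arranges $N_0=SW$ distinct clients into $W$ sequences of length $S$.

Choosing $S$ and $W$ requires knowing how they affect convergence. Let $L$ be the smoothness constant, $D$ the initial distance to a minimizer, $\sigma^2$ the gradient variance, and $B$ the heterogeneity at the minimizer. Put $V=\sigma^2+B$. For learning rates $\eta<1/(5LS)$, and with the best choice of its free constant, the main theorem of [1] gives an error bound of order

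$$\frac{D^2}{\eta SR}+\eta B+\frac{\eta\sigma^2}{W}+L\eta^2SV. \tag{1}$$

The term $\eta B$ ignores the parallel width. The restriction on $\eta$ keeps the first term above $LD^2/R$, although each sequence takes $SR$ steps. Two obstacles stand in the way of a sharp rate.

First, with a larger learning rate the model moves far within a round and becomes correlated with the clients that remain. The usual remedy compares two runs that differ in one client. A variance bound, however, says nothing about how the noise changes with the query point, so the two runs need not stay close.

Second, the sequences of a round use disjoint clients and are therefore dependent. The benefit of averaging them must be established even when they exhaust the population.

We overcome both obstacles. With $q=1-N_0/N$, we prove that the optimal worst-case error is of order $\min\{LD^2,\mathcal R_N\}$, where

$$\boxed{\begin{aligned}\mathcal R_J={}&\frac{LD^2}{SR}+D\sqrt{\frac{\sigma^2+qB}{SWR}}\\&+\min\left\{D\sqrt{\frac{V}{SR}},\ \Big(\frac{L(S-1)VD^4}{S^2R^2}\Big)^{1/3}\right\}+\frac1R\Big(\frac{L\sigma^2D^4}{JW}\Big)^{1/3}.\end{aligned}} \tag{2}$$

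Our contributions are the following.

- We prove upper bounds for all $\eta\le 1/(16L)$, with the update rule and the assumptions on the objectives of [1]. The output is the average of the local models. Uniform sampling attains (2) with $J=N$, and the time-based partition strategy of [1] attains it with $J=S$.
- We prove matching lower bounds, with no logarithmic gap and no condition on $R$.
- We show that unbiasedness alone does not imply (1), and give a bound that holds for every unbiased strategy.
- We exhibit parameters for which a hybrid structure needs $O(1)$ rounds, while SFL needs $\Omega(N^{1/9})$ and PFL needs $\Omega(N^{2/3})$.

## II. Related Works

The closest results cover boundary cases of our setting.

**Parallel training:** For identical clients, the upper bound of Woodworth et al. [6] and the lower bound of Glasgow et al. [7] determine the rate of Local SGD. For $S\ge2$, that rate is (2) with $B=0$ and $N\to\infty$. If each machine keeps its own objective, the term $LD^2/R$ is unavoidable [8], [9]. Patel et al. [10] recently reduced it under an additional bound on second-order heterogeneity, which we do not assume. Yun et al. [11] analyze local reshuffling of fixed local datasets under the Polyak–Łojasiewicz condition.

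**Sequential training:** Li and Lyu [3], [4] analyze SFL, including several local steps per client, with learning rates inversely proportional to the sequence length. Their convex lower bound needs many rounds, and they note a gap for small $R$. The case $W=1$, $S=N$, $\sigma=0$ is random reshuffling [12], [13]. For that case, Liu [5] removed the restriction on the learning rate and proved matching lower bounds, and Chen and Zhang [14] treated the last iterate. Formula (2) recovers Liu's rate for a common smoothness constant. It also covers parallel sequences, partial participation and noisy gradients.

**Proof techniques:** Theorem 1 uses a standard drift argument [1], [3], [8], [12]. Coupling two runs by exchanging one index comes from Nagaraj et al. [15]; see also [16]. Our addition is to let the coupled runs be far apart and to control the mean and the fluctuation of their difference separately. Turning fluctuations into bias through asymmetric curvature is an idea of [6], [7], [13], [17], which we apply on a cone. Our other hard instance stores the history of the run in the iterate, a device from generalization lower bounds for gradient methods [18], [19].

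## III. Framework and Problem Formulation

### A. The PSFL Framework

Client $n\in\mathcal N=\{1,\dots,N\}$ has the objective $F_n(x)=\mathbb E_\xi f_n(x;\xi)$. The global objective $F=\frac1N\sum_nF_n$ has a minimizer $x^*$.

There are $W$ sequences, of lengths $S_1,\dots,S_W$. Let $S=\max_wS_w$ and $N_0=\sum_wS_w\le N$. Before round $r$, a sampling strategy assigns distinct clients $\pi^w_m$ to the *slots* $(w,m)$, $1\le m\le S_w$. Starting from $x^{(r)}_{w,0}=\bar x^{(r)}$, the round computes

$$x^{(r)}_{w,m}=x^{(r)}_{w,m-1}-\eta\nabla f_{\pi^w_m}(x^{(r)}_{w,m-1};\xi^{(r)}_{w,m}),\qquad \bar x^{(r+1)}=\frac1W\sum_{w=1}^Wx^{(r)}_{w,S_w}.$$

Each slot draws a fresh sample from its client. Except in Theorem 1, all lengths equal $S$, as in the design of [1].

**Definition 1 (Two Sampling Strategies).** *Uniform sampling fills the slots uniformly at random without replacement. Partition sampling, for $S\mid N$, splits the clients into $S$ groups of equal size. It gives each sequence one client from every group, uniformly without replacement, and then shuffles each sequence independently.*

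In [1], the groups are formed from estimated training times. Our upper bounds allow any partition that depends on earlier rounds. We regard uniform sampling as having $N$ singleton groups, and write $J\in\{N,S\}$ for the number of groups.

### B. Problem Formulation

We ask how small the worst-case value of $\mathbb E[F(x)-F(x^*)]$ can be made by choosing $\eta$ and the sampling strategy. Besides the final model $\bar x^{(R)}$, we consider the outputs

$$\tilde x=\frac1{R+1}\sum_{r=0}^R\bar x^{(r)},\qquad \hat x=\frac1{N_0R}\sum_{r=0}^{R-1}\sum_{w=1}^W\sum_{m=0}^{S_w-1}x^{(r)}_{w,m}.$$

The output analyzed in [1] is $\tilde x$. It cannot attain (2) in general, because it gives weight $1/(R+1)$ to the initial model. For $F_n(x)=Lx^2/2$ and $\eta\le1/L$, its error is at least $LD^2/(2(R+1)^2)$, however large $S$ is.

Our main output is therefore $\hat x$. It is computed by passing a running sum along with each model, which needs no additional gradient or round.

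## IV. Convergence Analysis

We use the four assumptions of [1], with the last written as an inequality.

**Assumption 1.** *Every $F_n$ has an $L$-Lipschitz gradient.*

**Assumption 2.** *Every $F_n$ is convex.*

**Assumption 3.** *For all $n$ and $x$, the noise $\nabla f_n(x;\xi)-\nabla F_n(x)$ has mean zero and second moment at most $\sigma^2$.*

**Assumption 4.** *The vectors $g_n=\nabla F_n(x^*)$ satisfy $\frac1N\sum_n\|g_n\|^2\le B$.*

An *instance* consists of such objectives, in any finite dimension, and an initial model with $\|\bar x^{(0)}-x^*\|\le D$. We write $\Delta=F-F(x^*)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. The three theorems and the corollary of this section are proved in the Appendix.

**Definition 2 (Unbiasedness).** *A strategy is unbiased if, given all earlier rounds, the client in each slot is uniform on $\mathcal N$.*

We begin with the learning rates covered by [1]. Let $B_1$ and $B_2$ be constants such that, in every round and for all $w$ and $m$,

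$$\mathbb E\Big\|\sum_{j\le m}g_{\pi^w_j}\Big\|^2\le mB_1,\qquad \mathbb E\Big\|\sum_{w,j}g_{\pi^w_j}\Big\|^2\le N_0B_2. \tag{3}$$

**Theorem 1.** *Let Assumptions 1 to 4 hold. For arbitrary sequence lengths, any unbiased strategy and $0<\eta\le1/(5LS)$, both $x=\tilde x$ and $x=\hat x$ satisfy*

$$\mathbb E\Delta(x)\le\frac{5WD^2}{\eta N_0R}+\frac{10\eta(\sigma^2+B_2)}{W}+8L\eta^2(S-1)(\sigma^2+B_1).$$

*For both strategies of Definition 1, one can take $B_1=B$ and $B_2=2qB$.*

For these strategies, the term $\eta B$ in (1) thus becomes $\eta qB/W$, which vanishes under full participation.

The proof in [1] implicitly uses $B_1=B$. Since $B_2=WB_1$ is always admissible, Theorem 1 implies (1) whenever that step is valid. Some such condition is necessary. Take $N=2S$, $W=R=1$, $\sigma=0$ and $\bar x^{(0)}=0$. Let $F_n(x)=\frac L2x^2\pm\sqrt B\,x$, with each sign used by half of the clients. Choosing one half by a fair coin and shuffling it is unbiased. For $\eta=1/(10LS)$,

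$$|\bar x^{(1)}|=\big(1-(1-\eta L)^S\big)\frac{\sqrt B}{L}\ge(1-e^{-1/10})\frac{\sqrt B}{L}.$$

Hence $\Delta(\tilde x)\gtrsim B/L$, whereas (1) would give $O(B/(LS))$.

The next theorem allows learning rates that do not depend on $S$.

**Theorem 2.** *Let Assumptions 1 to 4 hold, and use uniform sampling ($J=N$) or partition sampling ($J=S$). For $0<\eta\le1/(16L)$,*

$$\mathbb E\Delta(\hat x)\le\frac{4D^2}{\eta SR}+81\eta V+\frac{8L\eta^2\sigma^2S^2}{JWR}.$$

To combine the two theorems, define

$$\mathcal E_J(\eta)=\frac{D^2}{\eta SR}+\frac{\eta(\sigma^2+qB)}{W}+\eta V\min\{1,\eta L(S-1)\}+\frac{L\eta^2\sigma^2S^2}{JWR}. \tag{4}$$

Let $\eta\le1/(16L)$. If $\eta LS\le1/5$, apply Theorem 1. Otherwise $S\ge4$ and $\eta L(S-1)\ge3/20$, and we apply Theorem 2. In both cases,

$$\mathbb E\Delta(\hat x)\lesssim\mathcal E_J(\eta). \tag{5}$$

All four terms are necessary.

**Theorem 3.** *Fix $S,W,R\ge1$, $N\ge SW$, $L,D,\eta>0$ and $\sigma,B\ge0$. Let $x$ be one of $\hat x$, $\tilde x$ and $\bar x^{(R)}$. There is an instance on which every unbiased strategy has*

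$$\mathbb E\Delta(x)\gtrsim\min\{LD^2,\mathcal E_N(\eta)\}.$$

*For partition sampling with a fixed partition, the same holds with $\mathcal E_S$ in place of $\mathcal E_N$. If $\eta>4/L$, there is an instance with $\Delta(x)\ge LD^2/8$.*

**Corollary 1 (Exact Rate).** *For all values of the parameters,*

$$\inf_{\eta\ge0}\ \inf_{\text{unbiased strategies}}\ \sup_{\text{instances}}\ \mathbb E\Delta(\hat x)\asymp\min\{LD^2,\mathcal R_N\},$$

*and uniform sampling attains this rate. The optimally tuned worst-case error of partition sampling with a fixed partition is of order $\min\{LD^2,\mathcal R_S\}$.*

The last term of (2) can dominate. For $W=R=1$, $S=N$, $B=0$ and $\sigma=LD$, the error is of order $LD^2N^{-1/3}$, while the other three terms are $O(LD^2N^{-1/2})$. The noiseless rate of [5] therefore does not extend to Assumption 3 by simply replacing $B$ with $\sigma^2+B$.

## V. Framework Design

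Since Corollary 1 is two-sided, it compares the worst-case performance of training structures directly.

### A. Number of Training Rounds

Let $0<\epsilon\le cLD^2$, where $c\le1$ is a sufficiently small universal constant. Let $R_\epsilon(S,W)$ be the least $R$ for which some learning rate and unbiased strategy guarantee $\mathbb E\Delta(\hat x)\le\epsilon$ on all instances. Each term of (2) decays at least as fast as $R^{-1/2}$, so inverting the terms separately gives

$$\begin{aligned}R_\epsilon(S,W)\asymp{}&1+\frac{LD^2}{S\epsilon}+\frac{(\sigma^2+qB)D^2}{N_0\epsilon^2}\\&+\min\left\{\frac{VD^2}{S\epsilon^2},\frac{\sqrt{L(S-1)V}\,D^2}{S\epsilon^{3/2}}\right\}+\frac1\epsilon\Big(\frac{L\sigma^2D^4}{NW}\Big)^{1/3}.\end{aligned} \tag{6}$$

Suppose the duration of a round is a given function of $(S,W)$. Minimizing its product with (6) then yields a structure whose worst-case training time is optimal up to a constant.

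### B. Choice of the Training Structure

**Theorem 4.** *(i) If $\sigma^2+qB\ge N_0L\epsilon$, then $R_\epsilon(1,N_0)\lesssim R_\epsilon(S,W)$ whenever $SW=N_0$.*

*(ii) Let $L=D=1$, $N=k^3$ and $\sigma^2=B=\epsilon=k^{-2}$, for a sufficiently large integer $k$. Then*

$$R_\epsilon(k^2,k)\lesssim1,\qquad \min_{S\le N}R_\epsilon(S,1)\gtrsim N^{1/9},\qquad \min_{W\le N}R_\epsilon(1,W)\gtrsim N^{2/3}.$$

*Proof.* (i) The term $Q=(\sigma^2+qB)D^2/(N_0\epsilon^2)$ occurs in (6) for every structure with $SW=N_0$. By hypothesis, $Q\ge LD^2/\epsilon\ge1$. For $S=1$, the minimum in (6) is zero, and the cube of the last term is at most $Q^2/N$. Hence $R_\epsilon(1,N_0)\lesssim Q$.

(ii) For $(S,W)=(k^2,k)$, every term of (6) is at most 2. For $W=1$, the last term equals $k^{1/3}$. For $S=1$, the second term equals $k^2$. □

Optimizing the bound of [1] recommends SFL as $B\to\infty$. Part (i) shows that, under partial participation, SFL then saves at most a constant factor in worst-case rounds. Part (ii) supports the main proposal of [1]: a hybrid can beat both pure modes, even when only rounds are counted.

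### C. Choice of the Sampling Strategy

Partition sampling changes only the last term of (2), which it multiplies by $(N/S)^{1/3}$. Suppose that $R\ge S/W$ and $\eta\le1/L$. The last term of $\mathcal E_S(\eta)$ is then at most the third term if $S\ge2$, and at most the second if $S=1$. So once $R\ge S/W$, the time-based strategy of [1] is rate-optimal among all unbiased strategies.

## VI. Conclusion

We determined the worst-case convergence rate of PSFL on smooth convex objectives for every width and length. The rate shows when long sequences help and separates the hybrid from both pure modes.

The characterization concerns constant learning rates, plain model averaging and unbiased sampling. Cyclic participation [22] is outside this class. The hard instance for the last term of (2) has high dimension and nonconvex sample losses, both of which the assumptions permit. That term disappears from the upper bound if every sample loss is convex and $L$-smooth (Appendix B). For the final model $\bar x^{(R)}$, we prove only the lower bound.

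## Appendix

Define $\Delta_n(x)=F_n(x)-F_n(x^*)-\langle g_n,x-x^*\rangle$. Since $\sum_ng_n=0$, we have $\Delta=\frac1N\sum_n\Delta_n$. Each $\Delta_n$ is convex and $L$-smooth, with minimum value zero at $x^*$. The standard inequalities for such functions [20, Theorem 2.1.5], together with Young's inequality, give

$$\|\nabla\Delta_n(x)\|^2\le2L\Delta_n(x),\qquad \Delta_n(y)\le2\Delta_n(x)+L\|x-y\|^2, \tag{7}$$

$$\langle\nabla\Delta_n(x),y-x^*\rangle\ge\Delta_n(x)-\tfrac L2\|x-y\|^2. \tag{8}$$

For $\eta\le1/L$ and $d=\nabla F_n(x)-\nabla F_n(y)$, cocoercivity gives

$$\|x-y-\eta d\|^2\le\|x-y\|^2-\tfrac\eta L\|d\|^2. \tag{9}$$

We also use the variance formula for sampling without replacement. Suppose that $M\ge2$ vectors sum to zero and have mean squared norm $v$. The sum of $j$ of them, drawn uniformly without replacement, has second moment

$$jv\,\frac{M-j}{M-1}\le jv\min\{1,\,2(1-j/M)\}. \tag{10}$$

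For $M=1$ the sum is zero.

### A. Proof of Theorem 1

Fix a round and omit its index. Write the stochastic gradient in slot $(w,m)$ as $h_{w,m}+g_{\pi^w_m}+\zeta_{w,m}$, where $h_{w,m}=\nabla\Delta_{\pi^w_m}(x_{w,m-1})$ and $\zeta_{w,m}$ is the noise. The clients are chosen before the samples. Hence the noise vectors are orthogonal in expectation to each other and to all $g_{\pi^w_m}$ of the round. Put

$$H=\frac1{N_0}\sum_{w,m}\mathbb E\Delta_{\pi^w_m}(x_{w,m-1}),\qquad \delta=\frac1{N_0}\sum_{w,m}\mathbb E\|x_{w,m-1}-\bar x\|^2.$$

Also put $\Lambda=L\eta^2(S-1)(\sigma^2+B_1)$ and $\gamma=\eta N_0/W\le1/(5L)$.

**Lemma 1.** *We have $L\delta\le\frac2{25}H+\Lambda$. The next global model $\bar x^+$ satisfies*

$$\mathbb E\|\bar x^+-x^*\|^2\le\mathbb E\|\bar x-x^*\|^2-\gamma H+\gamma\Lambda+\frac{2\gamma\eta(\sigma^2+B_2)}W.$$

*Proof.* By the Cauchy–Schwarz inequality and (3),

$$\mathbb E\|x_{w,m-1}-\bar x\|^2\le2\eta^2(m-1)\Big(\sum_{j<m}\mathbb E\|h_{w,j}\|^2+\sigma^2+B_1\Big).$$

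Summing over the slots and using (7) gives $\delta\le2L\eta^2S^2H+\Lambda/L$. This proves the first claim.

Next, $\bar x-\bar x^+$ is $\gamma$ times the average of the $N_0$ stochastic gradients. By unbiasedness, $\mathbb E\langle g_{\pi^w_m}+\zeta_{w,m},\bar x-x^*\rangle=0$. Expand the square, and apply (8) to the linear term and (3) and (7) to the quadratic term:

$$\mathbb E\|\bar x^+-x^*\|^2\le\mathbb E\|\bar x-x^*\|^2-2\gamma H+\gamma L\delta+4\gamma^2LH+\frac{2\gamma^2(\sigma^2+B_2)}{N_0}.$$

The second claim follows because $2/25+4/5\le1$. □

We now prove the theorem. By telescoping, the average of $H$ over $R$ rounds, or over $R+1$ rounds, is at most

$$\frac{D^2}{\gamma R}+\Lambda+\frac{2\eta(\sigma^2+B_2)}W.$$

Unbiasedness and (7) give

$$\mathbb E\Delta(\bar x)=\frac1{N_0}\sum_{w,m}\mathbb E\Delta_{\pi^w_m}(\bar x)\le2H+L\delta.$$

A second use of (7) gives

$$\frac1{N_0}\sum_{w,m}\mathbb E\Delta(x_{w,m-1})\le4H+3L\delta.$$

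Both right-hand sides are at most $5H+3\Lambda$. Averaging over the rounds and using convexity proves the bound for $\tilde x$ and $\hat x$.

It remains to check (3) for the two strategies. A sequence visits a uniformly random ordered list of distinct groups, and takes an independent uniform client from each. The group means of the $g_n$ sum to zero, so distinct positions have nonpositive expected inner product. Thus $B_1=B$ is admissible.

For uniform sampling, (10) gives $B_2=2qB$. For partition sampling, the sum over a round has mean zero. It consists of independent contributions from the groups, each formed by $W$ draws from $N/S$ clients. The variances within the groups sum to at most $SB$, so (10) bounds the second moment by $2qWSB$. □

### B. Proof of Theorem 2

Fix a round and condition on all earlier rounds. Consider one sequence, with clients $\pi_1,\dots,\pi_S$ and models $x_0,\dots,x_S$. Put

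$$H=\frac1S\sum_{m=0}^{S-1}\mathbb E\Delta_{\pi_{m+1}}(x_m),\qquad A=V+LH.$$

These quantities are the same for all sequences of the round.

For $n\in\mathcal N$ and $0\le m<S$, define a *companion model* $x^n_m$ as follows.

- If none of $\pi_1,\dots,\pi_m$ belongs to the group of $n$, set $x^n_m=x_m$.
- Otherwise exactly one of them, say $\pi_j$, does. Replace $\pi_j$ by $\pi_{m+1}$ and run the $m$ steps again from $x_0$, with fresh samples.

In both cases the resulting list avoids the group of $n$. By symmetry, it visits a uniformly random ordered list of $m$ other groups, with an independent uniform client in each. So $x^n_m$ has the law of $x_m$ conditioned on $\pi_{m+1}=n$.

Let $U^n=\frac1S\sum_{m<S}(x^n_m-x_m)$. Using $\sum_ng_n=0$, we obtain

$$\frac1{NS}\sum_n\sum_{m<S}\mathbb E\Delta_n(x^n_m)=H, \tag{11}$$

$$\frac1S\sum_{m<S}\mathbb E\langle g_{\pi_{m+1}},x_m-x^*\rangle=\frac1N\sum_n\langle g_n,\mathbb EU^n\rangle. \tag{12}$$

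For a family $Z=(Z^n)_{n\in\mathcal N}$ of random vectors, define the norm $\|Z\|_{\mathcal N}=\big(\frac1N\sum_n\mathbb E\|Z^n\|^2\big)^{1/2}$. The next lemma shows that the mean of $U$ is small even when $U$ is not.

**Lemma 2.** *$\|\mathbb EU\|_{\mathcal N}\le6\eta\sqrt A$ and $\|U\|_{\mathcal N}^2\le48\eta^2A+2\eta^2\sigma^2S^2/J$.*

*Proof.* Let $y_m$ and $y^n_m$ be computed from $x_0$ with the same client lists as $x_m$ and $x^n_m$, but with exact gradients. Put $e_m=x_m-y_m$ and $e^n_m=x^n_m-y^n_m$.

*Size of the noise part.* Let $d_m=\nabla F_{\pi_m}(x_{m-1})-\nabla F_{\pi_m}(y_{m-1})$. Given the whole client list $\pi$, (9) yields

$$\mathbb E[\|e_m\|^2\mid\pi]\le\mathbb E[\|e_{m-1}\|^2\mid\pi]-\tfrac\eta L\mathbb E[\|d_m\|^2\mid\pi]+\eta^2\sigma^2.$$

Consequently,

$$\mathbb E[\|e_m\|^2\mid\pi]\le m\eta^2\sigma^2,\qquad \frac1S\sum_{m=1}^S\mathbb E\|d_m\|^2\le\eta L\sigma^2\le\sigma^2. \tag{13}$$

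The first bound also holds for $e^n_m$.

*The noiseless part.* Let $K=\frac1S\sum_{m=1}^S\mathbb E\|\nabla F_{\pi_m}(y_{m-1})\|^2$. We have

$$\nabla F_{\pi_m}(y_{m-1})=\nabla\Delta_{\pi_m}(x_{m-1})+g_{\pi_m}-d_m.$$

Hence (7) and (13) give $\sqrt K\le\sqrt{2LH}+\sqrt B+\sigma\le2\sqrt A$.

For each $j\le m$, position $j$ is replaced for a fraction $1/J$ of the indices $n$. By (9), the steps after position $j$ do not increase the distance between the two noiseless runs. Also, $(y_{j-1},\pi_{m+1})$ has the same law as $(y_{j-1},\pi_j)$. Therefore

$$\begin{aligned}\|(y^n_m-y_m)_n\|_{\mathcal N}^2&\le\frac{\eta^2}J\sum_{j\le m}\mathbb E\|\nabla F_{\pi_j}(y_{j-1})-\nabla F_{\pi_{m+1}}(y_{j-1})\|^2\\&\le\frac{4\eta^2SK}{J}\le16\eta^2A.\end{aligned} \tag{14}$$

*Mean of the noise part.* Fix $m<S$ and put

$$a^n=\mathbb E[e^n_m-e_m]=\mathbb E[e_m\mid\pi_{m+1}=n]-\mathbb Ee_m.$$

These vectors sum to zero. Let $b=\mathbb E[a^{\pi_{m+1}}\mid\pi_1,\dots,\pi_m]$. This is the average of the group means of $a$ over the $J-m$ unvisited groups. By (10), $\mathbb E\|b\|^2\le\|a\|_{\mathcal N}^2/(J-m)$.

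Given $\pi_1,\dots,\pi_m$, the vector $e_m$ is independent of $\pi_{m+1}$. Thus, by (13),

$$\|a\|_{\mathcal N}^2=\mathbb E\langle a^{\pi_{m+1}},e_m\rangle=\mathbb E\langle b,e_m\rangle\le\|a\|_{\mathcal N}\,\eta\sigma\sqrt{\frac m{J-m}}.$$

So $\|a\|_{\mathcal N}\le\eta\sigma\sqrt{S/(S-m)}$. The average of this bound over $m<S$ is at most $2\eta\sigma$. With (14) and the triangle inequality, we get $\|\mathbb EU\|_{\mathcal N}\le4\eta\sqrt A+2\eta\sigma\le6\eta\sqrt A$.

*Second moment.* We have $e^n_m=e_m$ unless a replacement occurs. That event is determined by $\pi$ and has probability $m/J$. By (13) and (14),

$$\|(x^n_m-x_m)_n\|_{\mathcal N}^2\le3\Big(16\eta^2A+2\cdot\frac mJ\cdot m\eta^2\sigma^2\Big).$$

Convexity and $\frac1S\sum_{m<S}m^2\le S^2/3$ complete the proof. □

**Lemma 3.** *Let $U_w$ be the family $U$ of sequence $w$, and let $\bar U=\frac1W\sum_wU_w$. Then $\|\bar U-\mathbb E\bar U\|_{\mathcal N}^2\le\frac2W\|U\|_{\mathcal N}^2$.*

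*Proof.* We may assume $W\ge2$, so $N\ge2S$. Fix $n$. Let $C_w$ be the set of clients of sequence $w$, and put $\phi(C)=\mathbb E[U^n_1\mid C_1=C]-\mathbb EU^n_1$. Given $C_1$ and $C_2$, the two sequences have independent orders and samples. Therefore

$$\mathbb E\langle U^n_1-\mathbb EU^n_1,\,U^n_2-\mathbb EU^n_2\rangle=\mathbb E\langle\phi(C_1),(P\phi)(C_1)\rangle,$$

where $P$ is the symmetric transition matrix from $C_1$ to $C_2$.

For uniform sampling, $P$ is the normalized adjacency matrix of the Kneser graph of disjoint $S$-subsets of $\mathcal N$. On functions of mean zero, its eigenvalues are [21, Section 9.4]

$$(-1)^i\binom{N-S-i}{S-i}\Big/\binom{N-S}{S},\qquad 1\le i\le S.$$

For partition sampling, $P$ is the $S$-fold tensor power of the normalized adjacency matrix of the complete graph on $N/S$ vertices. On functions of mean zero, its eigenvalues are $(-S/(N-S))^i$ for $1\le i\le S$.

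In both cases, the eigenvalues have absolute value at most $S/(N-S)\le1/(W-1)$. Each of the $W(W-1)$ cross terms is thus at most $\mathbb E\|U^n\|^2/(W-1)$. Add the $W$ diagonal terms, divide by $W^2$, and average over $n$. □

We now prove the theorem. By convexity and (7),

$$\begin{aligned}\mathbb E\|x_{m+1}-x^*\|^2\le{}&\mathbb E\|x_m-x^*\|^2-2\eta\mathbb E\Delta_{\pi_{m+1}}(x_m)-2\eta\mathbb E\langle g_{\pi_{m+1}},x_m-x^*\rangle\\&+\eta^2\big(4L\,\mathbb E\Delta_{\pi_{m+1}}(x_m)+2B+\sigma^2\big).\end{aligned}$$

By Lemma 2, the quantity in (12) has absolute value at most $6\eta\sqrt{BA}\le6\eta A$. Summing over $m$ and using $16\eta L\le1$ gives

$$\mathbb E\|x_S-x^*\|^2-\|x_0-x^*\|^2\le-2\eta SH+16\eta^2SA\le-\eta SH+16\eta^2SV.$$

By convexity, the same bound holds with the aggregated model in place of $x_S$.

From here on, expectations are unconditional. Let $\bar H$ be the expected average of $H$ over the rounds, and let $\bar A=V+L\bar H$. Telescoping yields

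$$\bar H\le\frac{D^2}{\eta SR}+16\eta V. \tag{15}$$

Let $\bar U_r$ be the family $\bar U$ of round $r$, and put $Z=\frac1R\sum_r\bar U_r$. Then $\hat x+Z^n$ is the average of all companion models with index $n$. By (7), convexity and (11),

$$\mathbb E\Delta(\hat x)\le\frac2N\sum_n\mathbb E\Delta_n(\hat x+Z^n)+L\|Z\|_{\mathcal N}^2\le2\bar H+L\|Z\|_{\mathcal N}^2.$$

Split each $\bar U_r$ into its conditional mean, given the earlier rounds and their companion models, and a remainder. The remainders are martingale differences, so they are orthogonal. Lemmas 2 and 3 give

$$\|Z\|_{\mathcal N}^2\le72\eta^2\bar A+\frac4{WR}\Big(48\eta^2\bar A+\frac{2\eta^2\sigma^2S^2}J\Big)\le264\eta^2\bar A+\frac{8\eta^2\sigma^2S^2}{JWR}.$$

Finally, $264L\eta^2\bar A\le17\eta V+2\bar H$. Hence

$$\mathbb E\Delta(\hat x)\le4\bar H+17\eta V+\frac{8L\eta^2\sigma^2S^2}{JWR},$$

and (15) finishes the proof. □

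*Remark.* Suppose that every $f_n(\cdot;\xi)$ is convex and $L$-smooth. Let a companion run reuse the original samples at all positions except the replaced one. Its law is unchanged, and (9) now applies to the stochastic steps. The stochastic gradients have average second moment at most $4A$, so the argument for (14) gives $\|U\|_{\mathcal N}^2\le16\eta^2A$ directly. Theorem 2 then holds without its last term.

### C. Proof of Theorem 3

Put $T=SR$. For $t=rS+m$ with $0\le m<S$, write $x_{w,t}=x^{(r)}_{w,m}$ and $\bar x_t=\frac1W\sum_wx_{w,t}$. Also put $\bar x_T=\bar x^{(R)}$. Each of the three outputs is a convex combination $x=\sum_{t=0}^T\omega_t\bar x_t$ with deterministic weights.

Until the last step of the proof, assume that $\theta=\eta L\le1$. Put $\ell=\lfloor1/\theta\rfloor$, so that $1/2\le\theta\ell\le1$.

**Lemma 4.** *If $t_0\ge1$ and $\sum_{t\le t_0}\omega_t\ge1/2$, some instance has $\Delta(x)\ge\frac{D^2}{32}\min\{L,\frac1{2\eta t_0}\}$.*

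*Proof.* Let $\mu=\min\{L,1/(2\eta t_0)\}$. Take $F_n(x)=\mu x^2/2$ with exact gradients, and start at $D$. Then $\bar x_t=(1-\eta\mu)^tD$ is nonnegative, and it is at least $D/2$ for $t\le t_0$. Hence $x\ge D/4$. □

**Lemma 5.** *Let $Z_1,\dots,Z_j$ be martingale differences with deterministic norms $c_1,\dots,c_j$. Then $\mathbb E\|\sum_iZ_i\|\ge(\sum_ic_i^2/3)^{1/2}$.*

*Proof.* Let $M_i$ be the partial sums, and let $s_i=\mathbb E\|M_i\|^2=\sum_{l\le i}c_l^2$. Expanding the fourth power gives

$$\mathbb E\|M_i\|^4\le\mathbb E\|M_{i-1}\|^4+6s_{i-1}c_i^2+c_i^4.$$

By induction, $\mathbb E\|M_i\|^4\le3s_i^2$. Now apply Hölder's inequality in the form $s_j\le(\mathbb E\|M_j\|)^{2/3}(\mathbb E\|M_j\|^4)^{1/3}$. □

**Lemma 6.** *If $\sum_{t\ge8\ell}\omega_t\ge1/2$, there is an instance on which every unbiased strategy has*

$$\mathbb E\Delta(x)\gtrsim\frac{\eta(\sigma^2+qB)}W+\eta V\min\{1,\theta(S-1)\}.$$

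*Proof.* *The instance.* Write a model as $(u,z)\in\mathbb R\times\mathbb R^{N+1}$, and let $\mathsf e_0,\dots,\mathsf e_N$ be the standard basis of the second factor. With the cone $\mathcal K=\{(u,z):\|z\|\le u\}$, define

$$F(u,z)=\frac L4\Big(u^2+\|z\|^2+\operatorname{dist}^2((u,z),\mathcal K)\Big),\qquad g_n=\sqrt B\Big(\mathsf e_n-\frac1N\sum_{i=1}^N\mathsf e_i\Big).$$

Let $f_n((u,z);\xi)=F(u,z)+\langle g_n+\xi\sigma\mathsf e_0,z\rangle$, where $\xi$ is a uniform sign. The squared distance to a closed convex set is convex and 2-smooth, so Assumptions 1 to 4 hold. Start at the minimizer $0$.

*Fluctuations of $z$ push $u$ upward.* For $u\ge0$, the squared distance to $\mathcal K$ is $\frac12(\|z\|-u)_+^2$. Thus

$$\partial_uF=\tfrac L2u-\tfrac L4(\|z\|-u)_+,\qquad \|\nabla_zF\|\le L\|z\|.$$

A step from a point with $u\ge0$ therefore produces

$$u^+\ge(1-\tfrac34\theta)u+\tfrac\theta4\|z\|\ge4^{-\theta}u+\tfrac\theta4\|z\|.$$

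In particular, $u$ is always nonnegative. Put $p_t=\frac1W\sum_w\mathbb E\|z_{w,t}\|$. Aggregation preserves the average over sequences. Unrolling the last inequality thus gives, for $8\ell\le t\le T$,

$$\mathbb E\bar u_t\ge4^{-9}\theta\sum_{s=t-8\ell}^{t-1}p_s. \tag{16}$$

*Fluctuations of $z$ cannot be avoided.* Let $\Psi$ be the sum of the perturbations $g_n+\xi\sigma\mathsf e_0$ over a fixed set of $j$ slots, possibly from several rounds. A round that contains $i$ of these slots contributes a sum of $i$ vectors $g_n$ with distinct indices. The squared norm of that sum is exactly $Bi(1-i/N)$, which is at least $qBi$. By unbiasedness, these contributions are martingale differences.

Apply Lemma 5 to these contributions, and separately to the signs. The two parts of $\Psi$ are orthogonal, so Jensen's inequality gives

$$\mathbb E\|\Psi\|\ge\sqrt{j(\sigma^2+qB)/3}. \tag{17}$$

If the slots lie in one round and $j\le N/2$, the heterogeneity part has squared norm at least $Bj/2$. In that case,

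$$\mathbb E\|\Psi\|\ge\sqrt{jV/3}. \tag{18}$$

Now sum $k$ consecutive updates of $z$ and use the triangle inequality. This gives

$$\rho\le p_s+p_{s+k}+\theta\sum_{i=s}^{s+k-1}p_i \tag{19}$$

in each of the following two cases.

- **(a)** Take $k=\ell$ and $\rho=\eta\sqrt{\ell(\sigma^2+qB)/(3W)}$, with any $s\ge0$ such that $s+k<T$. Here we sum the updates of $\bar z$ and use (17) with $j=\ell W$.
- **(b)** For $S\ge2$, take $k=\min\{\ell,\lfloor S/2\rfloor\}$ and $\rho=\eta\sqrt{kV/3}$, with $s$ and $s+k$ in the same set $\{rS,\dots,rS+S-1\}$. Here we sum the updates of each sequence, use (18), and average over $w$.

Call $2k$ consecutive times a *block* if (19) applies to every $s$ in the first half. Sum (19) over that half. Since $\theta k\le1$, the sum of $p_s$ over a block is at least $k\rho/2$.

In case (a), the window $[t-8\ell,t)$ contains four disjoint blocks. In case (b), fill each round from its beginning with as many disjoint blocks as fit. Any $4k$ consecutive times in $[0,T)$ then contain the start of a block. So at least $\lfloor6\ell/(4k)\rfloor\ge3\ell/(4k)$ blocks start in the first $6\ell$ times of the window, and they all end inside it.

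In both cases, the sum in (16) is at least $3\ell\rho/8$. Hence $\mathbb E\bar u_t\ge4^{-11}\rho$ for $8\ell\le t\le T$.

*The error.* The $u$-coordinate of the output has mean at least $4^{-11}\rho/2$. Since $\Delta\ge Lu^2/4$, Jensen's inequality gives $\mathbb E\Delta(x)\gtrsim L\rho^2$. In case (a), $L\rho^2\ge\eta(\sigma^2+qB)/(6W)$. In case (b), $L\rho^2\ge\eta V\min\{1,\theta(S-1)\}/6$. For $S=1$, the second claimed term is zero. □

In the last construction, the noise points in directions that are penalized only by groups the sequence has already visited.

**Lemma 7.** *Fix a partition of the clients into $J$ groups of equal size, and let $S\ge2$. There is an instance on which*

$$\Delta(x)\ge\frac{L\eta^2\sigma^2S^2}{32JWR}$$

*for all three outputs, whenever no sequence visits a group twice in a round.*

*Proof.* Assume $\sigma>0$. Use one coordinate $x(t,C)$ for each $1\le t\le T$ and $C\subseteq\mathcal N$. Define

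$$F_n(x)=\frac L2\sum_{t=1}^T\ \sum_{C\text{ meeting the group of }n}x(t,C)^2,$$

and start at the common minimizer $0$.

*The noise.* Let $\tau(x)$ be the largest $t$ for which some $x(t,C)$ is nonzero, with $\tau(0)=0$. If $S$ divides $\tau(x)$, put $C(x)=\varnothing$. Otherwise let $C(x)$ be the union of the sets $C$ with $x(\tau(x),C)\ne0$. For $\tau(x)<T$, let $v_n(x)$ be the unit vector of the coordinate $(\tau(x)+1,\,C(x)\cup\{n\})$. Client $n$ returns $\nabla F_n(x)+\xi\sigma v_n(x)$, where $\xi$ is a uniform sign.

*The trajectory.* By induction over the steps, the input of slot $(w,m)$ in round $r$ has $\tau=rS+m-1$, and the slot writes $\pm\eta\sigma$ into the coordinate

$$\big(rS+m,\ \{\pi^w_1,\dots,\pi^w_m\}\big).$$

Different slots write into different coordinates, because the sequences of a round are disjoint. In particular, aggregation cancels nothing.

The later clients of the sequence belong to other groups, so they leave this coordinate unchanged. In later rounds it is only averaged, or multiplied by $1$ or by $1-\theta\ge0$. Its sign therefore never reverses. Its square has coefficient $Lm/(2J)$ in $F$.

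*The error.* In $\hat x$, the coordinate has absolute value at least $(S-m)\eta\sigma/(WSR)$. Since $\sum_{m=1}^Sm(S-m)^2=S^2(S^2-1)/12$,

$$\Delta(\hat x)\ge WR\sum_{m=1}^S\frac{Lm}{2J}\cdot\frac{(S-m)^2\eta^2\sigma^2}{(WSR)^2}=\frac{L\eta^2\sigma^2(S^2-1)}{24JWR}.$$

This suffices because $S^2-1\ge3S^2/4$.

In $\tilde x$, every such coordinate has absolute value at least $\eta\sigma/(2WR)$. This gives $\Delta(\tilde x)\ge L\eta^2\sigma^2S^2/(16JWR)$. In $\bar x^{(R)}$, the coordinates of the last round have absolute value $\eta\sigma/W$. This gives $\Delta(\bar x^{(R)})\ge L\eta^2\sigma^2S^2/(4JW)$.

*Realization by sample losses.* Over all client lists and signs, the set $\mathcal X$ of possible query points is finite. Choose $\nu>0$ so that the balls of radius $\nu$ around these points are disjoint, and put

$$\varphi_n(x)=\sum_{p\in\mathcal X}\langle v_n(p),x-p\rangle\big(1-\|x-p\|^2/\nu^2\big)_+^2.$$

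This function is continuously differentiable, and $\nabla\varphi_n(p)=v_n(p)$ on $\mathcal X$.

Inside the ball around $p$, write $s=\|x-p\|^2/\nu^2$. There the gradient is the image of $v_n(p)$ under a symmetric matrix with eigenvalues $(1-s)^2$ and $(1-s)(1-5s)$. Both lie in $[-1,1]$, so $\|\nabla\varphi_n\|\le1$ everywhere. The losses $f_n(x;\xi)=F_n(x)+\xi\sigma\varphi_n(x)$ therefore satisfy Assumption 3 and generate the trajectory above. □

We now prove the theorem. It suffices to treat the largest term of (4), capped at $LD^2$.

Lemma 4 with $t_0=T$ handles the first term. If $\sum_{t\ge8\ell}\omega_t\ge1/2$, Lemma 6 handles the second and third terms. Otherwise Lemma 4 with $t_0=8\ell$ gives an error of at least $LD^2/512$.

For $S\ge2$, Lemma 7 handles the fourth term. We use singleton groups for a general strategy, and the given groups for partition sampling. For $S=1$, the fourth term is at most the second. This settles the case $\eta\le1/L$.

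If $1/L<\eta\le4/L$, apply what we have proved with the smoothness constant $1/\eta\in[L/4,L)$. The resulting instances are $L$-smooth, and the bound decreases by a factor of at most four.

If $\eta>4/L$, take $F_n(x)=Lx^2/2$ with exact gradients, and start at $D$. Then $|\bar x^{(R)}|\ge D$. Each of $\hat x$ and $\tilde x$ has the form $\frac DM\sum_{i<M}\lambda^i$ with $|\lambda|\ge3$. Its absolute value is at least

$$D\,\frac{|\lambda|^M-1}{M(|\lambda|+1)}\ge D\,\frac{|\lambda|-1}{|\lambda|+1}\ge\frac D2.$$

Hence $\Delta(x)\ge LD^2/8$. □

### D. Proof of Corollary 1

Let $\psi_1,\psi_2,\psi_3$ be the last three terms of (4). They are continuous and nondecreasing in $\eta$. Let $\eta_i$ solve $\psi_i(\eta_i)=D^2/(\eta_iT)$, with $\eta_i=\infty$ if $\psi_i\equiv0$. Solving these equations shows that the numbers $D^2/(\eta_iT)$ are exactly the last three terms of (2).

For the upper bound, take

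$$\eta=\min\{1/(16L),\eta_1,\eta_2,\eta_3\}.$$

Then $\mathcal E_J(\eta)\le17\mathcal R_J$, and (5) applies. The alternative $\eta=0$ has worst-case error $LD^2/2$.

For the lower bound, let $0<\eta\le4/L$. The first term of $\mathcal E_J(\eta)$ is at least $LD^2/(4T)$. By monotonicity, for each $i$,

$$\max\Big\{\frac{D^2}{\eta T},\ \psi_i(\eta)\Big\}\ge\frac{D^2}{\eta_iT}.$$

Thus $\mathcal E_J(\eta)\gtrsim\mathcal R_J$, and Theorem 3 gives the claim. For $\eta>4/L$, Theorem 3 gives an error of at least $LD^2/8$. □

## References

[1] J. Zhou, Y. Zhao, Y. Xu, M. Xiao, J. Wu, and S. Zhang, "PSFL: Parallel-sequential federated learning with convergence guarantees," in *IEEE INFOCOM*, 2025.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," in *NeurIPS*, 2023.

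[4] Y. Li and X. Lyu, "Sharp bounds for sequential federated learning on heterogeneous data," *Journal of Machine Learning Research*, vol. 26, no. 70, pp. 1–55, 2025.

[5] Z. Liu, "Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent," arXiv:2611.07406, 2026. Preliminary version in *COLT*, 2026.

[6] B. Woodworth et al., "Is local SGD better than minibatch SGD?" in *ICML*, 2020.

[7] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *AISTATS*, 2022.

[8] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *ICML*, 2020.

[9] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," in *COLT*, 2024.

[10] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

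[11] C. Yun, S. Rajput, and S. Sra, "Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond," in *ICLR*, 2022.

[12] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *NeurIPS*, 2020.

[13] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," in *ICML*, 2023.

[14] Z. Chen and Z. Zhang, "Large-step last-iterate convergence of random-reshuffling stochastic gradient descent," arXiv:2610.19444, 2026.

[15] D. Nagaraj, P. Jain, and P. Netrapalli, "SGD without replacement: Sharper rates for general smooth convex functions," in *ICML*, 2019.

[16] U. Sherman, T. Koren, and Y. Mansour, "Optimal rates for random order online optimization," in *NeurIPS*, 2021.

[17] S. Rajput, A. Gupta, and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," in *ICML*, 2020.

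[18] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," in *NeurIPS*, 2022.

[19] M. Schliserman, U. Sherman, and T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," in *ALT*, 2025.

[20] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[21] C. Godsil and G. Royle, *Algebraic Graph Theory*. Springer, 2001.

[22] G. Malinovsky, S. Horváth, K. Burlachenko, and P. Richtárik, "Federated learning with regularized client participation," arXiv:2302.03662, 2023.
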